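\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Tb}{\mathcal{T}_{\overline{P}}}
\newcommand{\Qb}{\overline{Q}^*}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\spt}{\widetilde{\operatorname{sp}}}
\newcommand{\corr}{\mathrm{corr}}
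\newcommand{\pib}{\pi_{\mathrm b}}

\title{A Short Proof of $\varepsilon^{-2}$ Dependence for Average-Reward\\ Q-Learning via a Coordinatewise Time Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Chen, Si and Wang showed that, under a reachability assumption, lazy Q-learning solves average-reward Markov decision processes with $\widetilde O(\varepsilon^{-2})$ samples, both synchronously and along a single trajectory. We give a short, self-contained proof of these results and of the contraction principle behind them, for the same algorithms and stepsizes. The idea is to follow each entry of the Q-table on its own clock, which is the sum of the stepsizes that entry has received. Asynchrony then amounts to reading the other entries slightly early or late, and all of the sample complexity theorems follow from one deterministic lemma and Azuma's inequality. No Moreau envelope or mixing estimate is needed. In the asynchronous case the argument also removes an aperiodicity assumption and a factor $|\cS|^3|\cA|^3$.
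\end{abstract}

\section{Introduction}

Q-learning \citep{watkins} estimates an optimal action-value function by moving each entry a small step toward a sampled Bellman update. With discounting, its analysis rests on contraction in the maximum norm. With the average-reward criterion, the Bellman operator may fail to contract even in the span seminorm.

Chen, Chen, Si and Wang \citep{source} overcame this for Markov decision processes (MDPs) in which some state is reachable under every policy. They showed that the Bellman operator of the lazy dynamics contracts an instance-dependent seminorm, and they deduced last-iterate $\widetilde O(\varepsilon^{-2})$ guarantees for four variants of Q-learning.

Most of their proof concerns the asynchronous variants. It appends the empirical visit frequencies to the state, smooths the seminorm by a generalized Moreau envelope, and splits the drift of the envelope into four terms. These are bounded by a mixing-time conditioning argument and several lemmas imported from \citep{chen25}. A separate restart argument treats the transient states.

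We show that all of these steps can be dropped. With stepsizes inversely proportional to visit counts, every recurrent state--action pair receives almost the same \emph{total} stepsize between times $u$ and $2u$, however rarely it is visited. If each entry is plotted against its own total, the plots jointly solve the synchronous mean ODE up to a uniformly small error. This is a statement about a single sample path. The only ergodic property we need is concentration of the visit counts.

The paper makes three contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textbf{Contraction and a Clock Lemma.} We derive the contraction principle \citep[Theorem 3.4]{source} from Markov's inequality, with no auxiliary MDP (Theorem~\ref{thm:contraction}). We then turn it into a deterministic error bound valid for any order of updates (Lemma~\ref{lem:clock}). This lemma is the main simplification.
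\item \textbf{Synchronous Lazy Q-learning.} When all clocks agree, the lemma gives \citep[Theorem 4.2]{source} in a few lines (Theorem~\ref{thm:sync}).
\item \textbf{Asynchronous Lazy Q-learning.} The same lemma gives \citep[Theorems 5.1 and 5.2]{source} together, in about a page, with fewer assumptions and a smaller bound (Theorem~\ref{thm:async} and Table~\ref{tab}).
\end{enumerate}

\subsection{Literature Review}

\noindent\textbf{Contraction of lazy Bellman operators.}
The lazy transformation is due to Schweitzer \citep{schweitzer}. The resulting multistep span contraction was studied in \citep{fst,cavazos}. The one-step seminorm, modeled on extremal norms \citep{wirth}, is the construction of \citep{source}. We keep it, along with that paper's passage from many steps to one and its output correction, and we reprove everything we use. Our minorization lets the chain reach the reference state and wait there. This standard device appears in \citep[Appendix E.4]{source} for the behavior chain; here it is applied to time-varying policies.

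\smallskip\noindent\textbf{Local clocks.}
That visit-count stepsizes asymptotically equalize the accumulated stepsizes is a central idea of Borkar's asynchronous ODE method \citep{borkar}; see also \citep{abb,yws}. That method interpolates all coordinates on a common time axis and passes to a limit. Lemma~\ref{lem:clock} is a finite-time counterpart with a separate axis for each coordinate. Finite-time bounds for average-reward Q-learning with these stepsizes were obtained in \citep{chen25}, assuming span contraction. For discounted Q-learning, Peng \citep{peng} uses concentration on each coordinate's visit clock and obtains bounds in terms of hitting times.

\smallskip\noindent\textbf{Elementary analyses of stochastic approximation.}
Subtracting accumulated noise from the iterates is a familiar step \citep{tsitsiklis,bravo}. The closest work in spirit is that of Chandak \citep{chandak}, who uses it to avoid Moreau envelopes and handles unbounded iterates by truncation and induction. We use both devices. His theorems concern martingale noise and one deterministic stepsize shared by all coordinates, so they do not cover the asynchronous algorithms considered here.

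\smallskip\noindent\textbf{Other average-reward algorithms.}
Later work obtains $\varepsilon^{-2}$ rates with polynomial dependence on the structural parameters, using nested discounted problems \citep{targeted} or variance reduction \citep{zurek}. Relative value iteration Q-learning in weakly communicating MDPs is analyzed in \citep{kar,rvi}. Our subject is the algorithms and stepsizes of \citep{source}, and our bounds, like theirs, are exponential in the hitting time.

\begin{table}[t]
\centering\small
\caption{Number of iterations $T$ sufficient for accuracy $\varepsilon$, up to constants and, in the asynchronous rows, a burn-in independent of $\varepsilon$. Here $n=|\cS||\cA|$. The starred row assumes an aperiodic behavior chain, and its constant depends on the mixing time. All other constants are universal.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Setting & Iterations & Origin\\
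\midrule
Synchronous, both variants & $2^{6K}\varepsilon^{-2}\log^3T\,\log(nT/\xi)$ & \citep{source}; Theorem~\ref{thm:sync}\\
\midrule
Asynchronous, explicit & $2^{8K}p_\wedge^{-2}\varepsilon^{-2}\,n^3\log n\,\log^2T$ & \citep[Theorem 5.1]{source}\\
Asynchronous, implicit$^*$ & $2^{6K}p_\wedge^{-2}\varepsilon^{-2}\,n^3\log n\,\log^2T$ & \citep[Theorem 5.2]{source}\\
Asynchronous, both variants & $2^{5K}p_\wedge^{-2}\varepsilon^{-2}\log T$ & Theorem~\ref{thm:async}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Consider an MDP with finite state and action spaces $\cS$ and $\cA$, transition kernel $P$, and rewards $r:\cX\to[0,1]$, where $\cX=\cS\times\cA$. We regard $P$ as an $\cX\times\cS$ stochastic matrix. A stationary, possibly randomized, policy $\pi$ acts on $Q\in\R^{\cX}$ by $(\Pi^\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$, and its state chain has kernel $P_\pi=\Pi^\pi P$. Let $\Pi^{\mathrm{SD}}$ be the set of stationary deterministic policies. Write $V_Q(s)=\max_aQ(s,a)$ and $\spn(Q)=\max Q-\min Q$.

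\paragraph{Reachability.} The following assumption is in force throughout.
\begin{assumption}[Reachability]
Some state $s^\dagger$ is reached with positive probability from every state under every $\pi\in\Pi^{\mathrm{SD}}$.
\end{assumption}
Let $\tau=\inf\{t\ge1:s_t=s^\dagger\}$. Since the MDP is finite, we may fix a real number $K$ with
\[
\max_{\pi\in\Pi^{\mathrm{SD}},\,s\in\cS}\E^\pi[\tau\mid s_0=s]\le K,
\qquad\text{and put}\qquad L:=K(K+1)2^K .
\]
In \citep{source}, $K$ is the maximum itself. We have $K\ge1$ and $L\ge4$, and $K$ need not be an integer.

\paragraph{Optimality equation.} The MDP is unichain. Hence the long-run average reward $g^\pi$ of a stationary policy does not depend on the initial state, and the equation
\begin{equation}\label{eq:bellman}
Q^*+g^*\mathbf 1=r+PV^*,\qquad V^*:=V_{Q^*},
\end{equation}
has a solution with $g^*=\max_\pi g^\pi$ \citep[Section 8.4]{puterman}. We fix any solution $Q^*$.

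\section{One-Step Contraction and a Coordinatewise Time Change}\label{sec:det}

This section contains the deterministic part of the analysis. Its proofs are in Appendix~\ref{app:det}.

\subsection{Lazy Transformation}

Define the lazy kernel, its Bellman operator and the target $\Qb$ by
\[
\Pb(\cdot|s,a)=\tfrac12\delta_s+\tfrac12P(\cdot|s,a),\qquad
\Tb(Q)=r+\Pb V_Q,\qquad
\Qb(s,a)=Q^*(s,a)+V^*(s).
\]
An estimate $Q$ of $\Qb$ is converted to an estimate of $Q^*$ by $Q^{\corr}(s,a)=Q(s,a)-\frac12V_Q(s)$. The two tables have the same greedy policies.

\begin{lemma}[Lazy Transformation]\label{lem:lazy}
We have $\Tb(\Qb)=\Qb+g^*\mathbf 1$ and $\spn(\Qb)\le3K$. For every $Q$ and every $\pi\in\Pi^{\mathrm{SD}}$ greedy for $Q$,
\[
\max\{\spn(Q^{\corr}-Q^*),\ g^*-g^\pi\}\le\tfrac32\spn(Q-\Qb).
\]
\end{lemma}

\subsection{Seminorm Contraction}

Let $\cP_k$ be the set of products $(\Pb\Pi^{\pi_1})\cdots(\Pb\Pi^{\pi_k})$ over stationary policies $\pi_1,\dots,\pi_k$, with $\cP_0=\{I\}$. The following is \citep[Definition 3.2]{source} in matrix form.

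\begin{definition}[Instance-Dependent Seminorm]
With $\beta=(1-\frac1{K2^K})^{1/(K+1)}$, let
\[
\spt(Q)=\max_{0\le k\le K}\ \sup_{A\in\cP_k}\beta^{-k}\spn(AQ).
\]
\end{definition}

\begin{theorem}[Contraction in $\spt$]\label{thm:contraction}
The function $\spt$ is a seminorm with $\spn\le\spt\le2\spn$. Moreover, $\beta\le1-1/L$, and for all $Q_1,Q_2\in\R^\cX$,
\[
\spt\bigl(\Tb(Q_1)-\Tb(Q_2)\bigr)\le\beta\,\spt(Q_1-Q_2).
\]
\end{theorem}

\subsection{The Clock Lemma}

Write $G(Q)=\Tb(Q)-Q$ for the mean update and $\Phi(Q)=\spt(Q-\Qb)$ for the error. Every algorithm below has the form
\begin{equation}\label{eq:rec}
Q_t(x)=Q_{t-1}(x)+\alpha_t(x)\bigl[G(Q_{t-1})(x)+\zeta_t(x)\bigr],\qquad x\in\cX,
\end{equation}
with stepsizes $\alpha_t(x)\ge0$ and noise $\zeta_t(x)$. On a window of iterations $(u,v]$, define the \emph{clock} and the accumulated noise of the pair $x$ by
\[
c_t(x)=\sum_{i=u+1}^t\alpha_i(x),\qquad W_t(x)=\sum_{i=u+1}^t\alpha_i(x)\zeta_i(x),\qquad u\le t\le v.
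\]

\begin{lemma}[Clock Lemma]\label{lem:clock}
Suppose that, for all $u<t\le v$, the recursion \eqref{eq:rec} holds and
\[
1+\spn(Q_{t-1})\le B,\qquad \spn(c_t)+\|\alpha_t\|_\infty\le d,\qquad \|W_t\|_\infty\le M.
\]
Then, with $c=\min_xc_v(x)$,
\[
\Phi(Q_v)\le e^{-c/L}\,\Phi(Q_u)+(4+8c)(Bd+M).
\]
\end{lemma}

Thus the order of the updates matters only through the disagreement $d$ between the clocks.

\section{Synchronous Q-learning}\label{sec:sync}

Given the table $Q_{t-1}$ and a pair $x=(s,a)$, the algorithms of \citep{source} form a target $Y_t(x)$ from one fresh sample $s'$, in one of two ways.

\smallskip\noindent\textbf{Explicit Lazy Sampling:} draw $s'\sim\Pb(\cdot|x)$ and set $Y_t(x)=r(x)+V_{Q_{t-1}}(s')$.

\smallskip\noindent\textbf{Implicit Lazy Sampling:} draw $s'\sim P(\cdot|x)$ and set $Y_t(x)=r(x)+\frac12V_{Q_{t-1}}(s)+\frac12V_{Q_{t-1}}(s')$.

\smallskip
The synchronous algorithms start from $Q_0=0$ and set $Q_t(x)=(1-\lambda)Q_{t-1}(x)+\lambda Y_t(x)$ for every $x$. After $T$ iterations they return $Q_T^{\corr}$ and a greedy policy $\pi_T$.

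\begin{theorem}[Sample Complexity of Synchronous Q-learning]\label{thm:sync}
Let $T\ge2$, $\xi\in(0,1)$ and $\lambda=\min\{1,L\ln T/T\}$. Under either sampling rule, with probability at least $1-\xi$,
\[
\max\{\spn(Q_T^{\corr}-Q^*),\ g^*-g^{\pi_T}\}\le370\sqrt{\frac{L^5\ln^3T}{T}\ln\frac{2|\cS||\cA|T}{\xi}} .
\]
In particular, there is a universal constant $C_0$ such that, for every $\varepsilon>0$, this bound is at most $\varepsilon$ whenever
\[
T\ge C_0\,\frac{2^{6K}\ln^3T}{\varepsilon^2}\ln\frac{|\cS||\cA|T}{\xi}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:sync}, applies Lemma~\ref{lem:clock} on windows of about $1/\lambda$ iterations.

\section{Asynchronous Q-learning}\label{sec:async}

Fix a stationary behavior policy $\pib$ with $\pib(a|s)>0$ for all $(s,a)$. Its chain has a single recurrent class $\cC$ and a unique stationary distribution $\rho$ (Lemma~\ref{lem:return}). Put
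\[
D(s,a)=\rho(s)\pib(a|s),\qquad p_\wedge=\min_{x\in\cC\times\cA}D(x).
\]

\noindent\textbf{Updates along a Single Trajectory:} Start from $Q_0=0$ and any $s_0\in\cS$. At iteration $t$, draw $a_{t-1}\sim\pib(\cdot|s_{t-1})$ and let $x_{t-1}=(s_{t-1},a_{t-1})$. Form the explicit or implicit target $Y_t(x_{t-1})$, and take its sample $s'$ as the next state $s_t$. Only the entry $x=x_{t-1}$ changes:
\[
Q_t(x)=Q_{t-1}(x)+\frac{\lambda^*}{N_t(x)+h}\bigl[Y_t(x)-Q_{t-1}(x)\bigr],
\qquad N_t(x)=\sum_{i=0}^{t-1}\I\{x_i=x\}.
\]
The outputs are again $Q_T^{\corr}$ and a greedy policy $\pi_T$. We write $Q|_\cC$ for the restriction of $Q$ to $\cC\times\cA$.

\begin{theorem}[Sample Complexity of Asynchronous Q-learning]\label{thm:async}
Let $\lambda^*=4L$ and $h\ge\lambda^*$. There are universal constants $C$ and $C_1$ such that the following holds under either sampling rule. If $T\ge2$ and
\begin{equation}\label{eq:burn}
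T\ge C\,(h+KL^2/p_\wedge)^4\ln^2T,
\end{equation}
then
\[
\E\Bigl[\max\bigl\{\spn(Q_T^{\corr}|_\cC-Q^*|_\cC),\ g^*-g^{\pi_T}\bigr\}^2\Bigr]\le\frac{CK^4L^4\ln T}{p_\wedge^2\,T}.
\]
In particular, there is a $T_0$ depending only on $K$, $h$ and $p_\wedge$ such that, for every $\varepsilon>0$,
\[
T\ge\max\Bigl\{T_0,\ \frac{C_12^{5K}\ln T}{p_\wedge^2\varepsilon^2}\Bigr\}
\]
implies $\E[\spn(Q_T^{\corr}|_\cC-Q^*|_\cC)^2]\le\varepsilon^2$ and $\E[g^*-g^{\pi_T}]\le\varepsilon$.
\end{theorem}

This contains Theorems 5.1 and 5.2 of \citep{source}: their thresholds in Table~\ref{tab} dominate ours when $|\cS||\cA|\ge2$, and both errors vanish when $|\cS||\cA|=1$. It also covers implicit sampling from a periodic behavior chain, which occurs in the experiments of \citep{source} but is excluded from Theorem 5.2 there.

The proof, in Appendix~\ref{app:async}, applies Lemma~\ref{lem:clock} on doubling windows. On a window starting at $u$, every clock reads $\lambda^*\ln(t/u)$ up to an error $\widetilde O(u^{-1/2})$. Each window therefore divides $\Phi$ by four and adds $\widetilde O(u^{-1/2})$.

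\section{Conclusion and Future Work}

Once each entry is followed on its own clock, synchronous and asynchronous lazy Q-learning obey the same deterministic estimate. The proof of that estimate uses only that $G$ is Lipschitz and bounded along the iterates, and that $\Tb$ contracts a seminorm. It may therefore shorten other analyses with visit-count stepsizes. We have not optimized the numerical constants, the burn-in, or the dependence on $K$ and $p_\wedge$.

\appendix

\section{Notation and Basic Properties}

We write $\Phi_t=\Phi(Q_t)$. We use Azuma's inequality in the following form: a sum of at most $m$ martingale differences, each bounded by $\sigma$ in absolute value, exceeds $\sigma\sqrt{2m\iota}$ in absolute value with probability at most $2e^{-\iota}$.

The number $V_{Q_1}(s)-V_{Q_2}(s)$ lies between the least and the greatest entry of $(Q_1-Q_2)(s,\cdot)$, so it is an average of these entries. Hence
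\begin{equation}\label{eq:lin}
V_{Q_1}-V_{Q_2}=\Pi^\pi(Q_1-Q_2)\quad\text{for some stationary policy }\pi.
\end{equation}

All four algorithms satisfy \eqref{eq:rec}, with $\zeta_t(x)=Y_t(x)-\Tb(Q_{t-1})(x)$ on updated pairs and $\alpha_t(x)=\zeta_t(x)=0$ on the others. Let $\cF_{t-1}$ be the history just before the samples $s'$ of iteration $t$ are drawn. In the asynchronous case it includes $a_{t-1}$. Then $\alpha_t$ is $\cF_{t-1}$-measurable with entries in $[0,1]$, and
\begin{equation}\label{eq:basic}
\E[\zeta_t\mid\cF_{t-1}]=0,\qquad \|\zeta_t\|_\infty\le\spn(Q_{t-1}),\qquad 0\le Q_t\le\sum_{i=1}^t\|\alpha_i\|_\infty .
\end{equation}
The first two facts hold because $\zeta_t(x)$ is $V_{Q_{t-1}}(s')$ minus its conditional mean, or half of that. The third follows by induction, since every target lies in $[0,1+\max Q_{t-1}]$.

\begin{lemma}[Return Times]\label{lem:return}
Under the kernel $P$, the following hold.
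\begin{enumerate}[label=(\alph*)]
\item $\E\tau\le K$ for every initial state and every policy, even a randomized and time-varying one.
\item Every stationary policy $\pi$ has a single recurrent class, which contains $s^\dagger$. If $\varphi:\cX\to[0,1]$ has stationary mean $g$ under $\pi$, then $b+g\mathbf 1=\Pi^\pi\varphi+P_\pi b$ has a solution $b$, and every solution has $\spn(b)\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P^\circ$ be $P$ with the column $s^\dagger$ set to zero. For $\pi\in\Pi^{\mathrm{SD}}$, iterating the monotone map $H\mapsto\mathbf 1+\Pi^\pi P^\circ H$ from any vector converges to its fixed point $H_\pi(s)=\E^\pi[\tau\mid s_0=s]$. Choose $\pi$ to maximize $\sum_sH_\pi(s)$. Then
\[
1+(P^\circ H_\pi)(s,a)\le H_\pi(s)\qquad\text{for all }(s,a).
\]
Indeed, if this failed at $(s,a)$, then switching to $a$ at $s$ and iterating the new map from $H_\pi$ would give a policy with a larger sum. By induction on $k$, the display gives $\E\min\{\tau,k\}\le H_\pi(s_0)\le K$ under any policy.

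(b) The first claim follows from (a). The range of $I-P_\pi$ is then the set of vectors with stationary mean zero, so a solution exists. For any solution, optional stopping gives
\[
b(s)-b(s^\dagger)=\E^\pi\Bigl[\sum_{t<\tau}(\varphi(s_t,a_t)-g)\Bigm|s_0=s\Bigr]\in[-gK,(1-g)K].\qedhere
\]
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:det}}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:lazy}}

Since $V_{\Qb}=2V^*$, equation \eqref{eq:bellman} gives $\Tb(\Qb)=r+2\Pb V^*=\Qb+g^*\mathbf 1$. Lemma~\ref{lem:return}(b), applied to a policy greedy for $Q^*$, gives $\spn(V^*)\le K$. Hence $\spn(\Qb)\le1+2K\le3K$.

Let $\Delta=Q-\Qb$. We have $(Q^{\corr}-Q^*)(s,a)=\Delta(s,a)-\frac12(V_Q-V_{\Qb})(s)$, which has span at most $\frac32\spn(\Delta)$ by \eqref{eq:lin}. Since $\pi$ is greedy for $Q$,
\[
V^*(s)-Q^*(s,\pi(s))=\max_a\Qb(s,a)-\Qb(s,\pi(s))\le\spn(\Delta).
\]
By \eqref{eq:bellman}, the left side has mean $g^*-g^\pi$ under the stationary distribution of $\pi$. \qed

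\subsection{Proof of Theorem~\ref{thm:contraction}}

A finite-valued supremum of seminorms is a seminorm. The term $k=0$ gives $\spn\le\spt$. Stochastic matrices do not increase the span and $\beta^{-K}\le\beta^{-(K+1)}\le2$, so $\spt\le2\spn$. Bernoulli's inequality gives $\beta\le1-1/L$.

\smallskip\noindent\textbf{Step 1: Minorization.}
Let $m=\lfloor K\rfloor$ and $\theta=m+1-K\in(0,1]$. Run the lazy chain for $m+1$ transitions, from any pair and under any Markov policy. At each transition a fair coin decides whether to stay or to move according to $P$. The chain ends at $s^\dagger$ on each of two disjoint events:
\begin{itemize}[nosep]
\item it moves until a move lands on $s^\dagger$, and stays from then on;
\item it stays once, and then does the same.
\end{itemize}
Their probabilities are $2^{-(m+1)}\PP(\tau\le m+1)$ and $2^{-(m+1)}\PP'(\tau\le m)$, where $\PP$ and $\PP'$ are laws of the original MDP under Markov policies. For either law, Lemma~\ref{lem:return}(a) and Markov's inequality for $\tau-1$ bound the probability of $\{\tau>j\}$ by $(K-1)/j$. So the chain ends at $s^\dagger$ with probability at least
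\[
\frac1{2^{m+1}}\Bigl(\frac{1+\theta}{m+1}+\frac\theta m\Bigr)\ \ge\ \frac{1+\theta}{K2^{m+1}}\ \ge\ \frac1{K2^K}.
\]
The first inequality uses $\frac{1+\theta}K-\frac{1+\theta}{m+1}=\frac{\theta(1+\theta)}{K(m+1)}\le\frac\theta m$, and the second uses $1+\theta\ge2^\theta$.

\smallskip\noindent\textbf{Step 2: Contraction.}
By Step 1, every $A\in\cP_{m+1}$ has the form $U\Pi^\pi$, where $U$ is stochastic and its column $s^\dagger$ is at least $1/(K2^K)$. Removing this common mass from each row of $U$ shifts $AQ$ by a constant. Hence
\begin{equation}\label{eq:multi}
\spn(AQ)\le\Bigl(1-\frac1{K2^K}\Bigr)\spn(Q)\le\beta^{m+1}\spt(Q),\qquad A\in\cP_{m+1}.
\end{equation}
Let $\Delta=Q_1-Q_2$. By \eqref{eq:lin}, $\Tb(Q_1)-\Tb(Q_2)=A'\Delta$ for some $A'\in\cP_1$. If $A\in\cP_k$ with $k\le m$, then $AA'\in\cP_{k+1}$ and $\spn(AA'\Delta)\le\beta^{k+1}\spt(\Delta)$. This holds by definition when $k<m$, and by \eqref{eq:multi} when $k=m$. Multiply by $\beta^{-k}$ and take the supremum. \qed

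\subsection{Proof of Lemma~\ref{lem:clock}}

Put $w=Bd+M$. We use three facts: $\|G(Q)\|_\infty\le1+\spn(Q)$; the map $G$ is $2$-Lipschitz in $\|\cdot\|_\infty$; and $\spt\le4\|\cdot\|_\infty$.

\smallskip\noindent\textbf{Step 1: Time change.}
For each $x$, let $R_x$ be the continuous function on $[0,c_v(x)]$ that starts at $Q_u(x)$ and has slope $G(Q_{t-1})(x)$ on $[c_{t-1}(x),c_t(x))$. It is $B$-Lipschitz, and \eqref{eq:rec} gives $R_x(c_t(x))=Q_t(x)-W_t(x)$. Hence, for every pair $y$, every $z\in[0,c]$ and every $u\le t\le v$,
\begin{equation}\label{eq:close}
|z-c_t(y)|\le d\quad\Longrightarrow\quad|R_y(z)-Q_t(y)|\le w.
\end{equation}
Let $R(z)=(R_x(z))_{x\in\cX}$, and let $R'$ be its right derivative. Fix $z\in[0,c)$ and $x$, and take $t$ with $z\in[c_{t-1}(x),c_t(x))$. Both ends of this interval are within $d$ of $c_{t-1}(y)$, for every $y$. So \eqref{eq:close} gives $\|R(z)-Q_{t-1}\|_\infty\le w$. Since $R_x'(z)=G(Q_{t-1})(x)$ and $x$ was arbitrary,
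\[
\|R'(z)-G(R(z))\|_\infty\le2w.
\]

\noindent\textbf{Step 2: Integration.}
The path $R$ is piecewise linear, so for small $\delta>0$,
\[
R(z+\delta)-\Qb=(1-\delta)\bigl[R(z)-\Qb\bigr]+\delta\bigl[\Tb(R(z))-\Tb(\Qb)\bigr]+\delta g^*\mathbf 1+\delta\bigl[R'(z)-G(R(z))\bigr].
\]
By Theorem~\ref{thm:contraction}, the Lipschitz function $f(z)=\Phi(R(z))$ therefore satisfies $f'\le-f/L+8w$ almost everywhere. Thus $f(c)\le e^{-c/L}\Phi_u+8cw$. Finally, $c$ is within $d$ of every $c_v(y)$, so \eqref{eq:close} gives $\Phi_v\le f(c)+4w$. \qed

\section{Synchronous Case, Proof of Theorem~\ref{thm:sync}}\label{app:sync}

Let $\iota=\ln(2|\cX|T/\xi)\ge1$ and $B=2L\ln T$. By \eqref{eq:basic}, $1+\spn(Q_t)\le1+\lambda T\le B$ for all $t\le T$. Split $(0,T]$ into windows of length $\lceil1/\lambda\rceil\le2/\lambda$, the first one possibly shorter. By Azuma's inequality and a union bound over $(x,t)$, with probability at least $1-\xi$ we have $\|W_t\|_\infty\le M:=2B\sqrt{\lambda\iota}$ throughout every window.

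All clocks agree, so Lemma~\ref{lem:clock} applies with $d=\lambda$, and $Bd+M\le3B\sqrt{\lambda\iota}$. Every window has $c\le2$, and every window after the first has $c\ge1$. Chaining the windows gives
\[
\Phi_T\le e^{-\lambda T/L}\Phi_0+60B\sqrt{\lambda\iota}\sum_{j\ge0}e^{-j/L}
\le6K\lambda+120LB\sqrt{\lambda\iota}\le246L^2\ln T\,\sqrt{\lambda\iota}.
\]
Here we used $\Phi_0\le6K$ and $e^{-\lambda T/L}\le\lambda$. The latter is trivial if $\lambda=1$, and otherwise reads $1/T\le L\ln T/T$. Lemma~\ref{lem:lazy} and $\lambda\le L\ln T/T$ now give the first claim. The second follows from $L^5=O(2^{6K})$. \qed

\section{Asynchronous Case, Proof of Theorem~\ref{thm:async}}\label{app:async}

Put
\[
\iota=5\ln T,\qquad \eta_u=\frac{8K}{p_\wedge}\sqrt{\frac\iota u}.
\]
If $C$ is large enough, \eqref{eq:burn} ensures that $T\ge\max\{16,K,1/p_\wedge\}$ and that
\begin{equation}\label{eq:small}
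h\le\sqrt u\quad\text{and}\quad2000L^2\eta_u\le\tfrac1{16}\qquad\text{for all }u\ge\sqrt T/4.
\end{equation}

\noindent\textbf{Step 1: Visit counts.}
Fix $x\in\cC\times\cA$. Take $b$ from Lemma~\ref{lem:return}(b) for the policy $\pib$ and the indicator of $x$, whose stationary mean is $D(x)$. Under explicit sampling, replace $b$ by $2b$, which solves the same equation for the lazy kernel. In both cases $\spn(b)\le2K$, and the variables
\[
\I\{x_i=x\}-D(x)+b(s_{i+1})-b(s_i)
\]
are bounded by $3K$ and have mean zero given the trajectory up to $s_i$. Their sum over $i<t$ is within $2K$ of $N_t(x)-tD(x)$. By Azuma's inequality, except with probability $2e^{-\iota}$,
\begin{equation}\label{eq:count}
|N_t(x)-tD(x)|\le7K\sqrt{t\iota}.
\end{equation}

Since $\pib$ has full support, $\cC$ is closed under every action. It contains $s^\dagger$, and hence the recurrent class of every stationary policy. The MDP restricted to $\cC$ therefore has the same average rewards, admits the same $K$, and has $Q^*|_\cC$ as a solution of \eqref{eq:bellman}. The iterates $Q_t|_\cC$ satisfy \eqref{eq:rec} and \eqref{eq:basic} for this MDP, with $\alpha_t=0$ while $s_{t-1}\notin\cC$. From now on $\cX=\cC\times\cA$, and $Q_t$, $G$ and $\Phi$ refer to the restricted MDP. Note that $|\cX|\le1/p_\wedge\le T$.

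\smallskip\noindent\textbf{Step 2: Windows and noise.}
Let $u_j=\lfloor T/2^j\rfloor$, and let $J$ be the least integer with $4^J\ge T$, so that $\sqrt T/4\le u_J\le\sqrt T$. Each window $(u,v]=(u_j,u_{j-1}]$, $1\le j\le J$, has $2u\le v\le3u$. For such a window set
\[
\bar\alpha=\frac{2\lambda^*}{p_\wedge u}\le\lambda^*\eta_u,\qquad B=2(4K+\Phi_u).
\]
Since $B$ is $\cF_u$-measurable, \eqref{eq:basic} shows that the summands below are martingale differences bounded by $\bar\alpha$. So for each $x$ and each $t\in(u,v]$, except with probability $2e^{-\iota}$,
\begin{equation}\label{eq:noise}
\Bigl|\sum_{i=u+1}^t\frac{\alpha_i(x)\zeta_i(x)}B\,\I\{\alpha_i(x)\le\bar\alpha,\ \spn(Q_{i-1})\le B\}\Bigr|\le2\bar\alpha\sqrt{u\iota}\le\lambda^*\eta_u.
\end{equation}
Let $\Omega$ be the event that \eqref{eq:count} holds for all $x$ and $t\le T$, and that \eqref{eq:noise} holds throughout every window. Then $\PP(\Omega^c)\le4|\cX|Te^{-\iota}\le4T^{-3}$. In Steps 3 and 4 we fix a sample path in $\Omega$ and a window $(u,v]$.

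\smallskip\noindent\textbf{Step 3: The clocks nearly agree.}
By \eqref{eq:small} and \eqref{eq:count},
\[
\Bigl|\frac{N_t(x)+h}{tD(x)}-1\Bigr|\le\eta_u\le\frac1{100},\qquad u\le t\le v.
\]
In particular $\lambda^*/(N_u(x)+h)\le\bar\alpha$, so every stepsize in the window is at most $\bar\alpha$. The clock is a harmonic sum,
\[
c_t(x)=\sum_{k=N_u(x)+1}^{N_t(x)}\frac{\lambda^*}{k+h},
\]
and it differs from the integral $\lambda^*\ln\frac{N_t(x)+h}{N_u(x)+h}$ by at most $\bar\alpha$. Using $|\ln(1+y)|\le2|y|$ for $|y|\le\frac12$, we obtain
\begin{equation}\label{eq:clocks}
|c_t(x)-\lambda^*\ln(t/u)|\le5\lambda^*\eta_u.
\end{equation}
The frequency $D(x)$ has canceled. Hence $\spn(c_t)+\|\alpha_t\|_\infty\le d:=11\lambda^*\eta_u$. Since $\lambda^*=4L$ and $2\le v/u\le3$, the bound \eqref{eq:clocks} also gives $L\ln8\le c_v(x)\le5L$.

\smallskip\noindent\textbf{Step 4: One window.}
Lemma~\ref{lem:lazy} gives $1+\spn(Q)\le4K+\Phi(Q)$ for every $Q$. We show by induction that $1+\spn(Q_t)\le B$ for $u\le t\le v$. This is clear at $t=u$. Suppose it holds at times $u,\dots,t-1$. Then the indicators in \eqref{eq:noise} equal one up to time $t$, so Lemma~\ref{lem:clock} applies on $(u,t]$ with $M=\lambda^*\eta_uB$. Here $Bd+M=48L\eta_uB$ and $4+8c\le41L$, whence
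\begin{equation}\label{eq:window}
\Phi_t\le e^{-\min_xc_t(x)/L}\,\Phi_u+2000L^2\eta_uB.
\end{equation}
By \eqref{eq:small}, $4K+\Phi_t\le B/2+B/16\le B$, which completes the induction. Taking $t=v$ in \eqref{eq:window} and substituting $B=2\Phi_u+8K$ yields
\[
\Phi_v\le\tfrac14\Phi_u+16000KL^2\eta_u.
\]

\noindent\textbf{Step 5: All windows.}
We have $\eta_{u_j}\le2^j\eta_T$, and \eqref{eq:basic} gives $\Phi_{u_J}\le2(\sqrt T+3K)\le8K\sqrt T$. So on $\Omega$,
\[
\Phi_T\le4^{-J}\Phi_{u_J}+16000KL^2\eta_T\sum_{j\ge1}4^{1-j}2^j\le\frac{8K}{\sqrt T}+64000KL^2\eta_T\le65000KL^2\eta_T.
\]
On $\Omega^c$ we still have $\Phi_T\le2(T+3K)\le8T$. Therefore
\[
\E[\Phi_T^2]\le(65000KL^2\eta_T)^2+\frac{256}T=O\Bigl(\frac{K^4L^4\ln T}{p_\wedge^2T}\Bigr)
\]
with a universal implied constant. Lemma~\ref{lem:lazy}, applied to the restricted MDP, gives the first claim. The second follows from $K^4L^4=O(2^{5K})$ and Jensen's inequality, because \eqref{eq:burn} holds for all $T$ beyond a threshold depending only on $K$, $h$ and $p_\wedge$. \qed

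\end{document}
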